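# The Negative Spectrum of Multiview Diffusion Maps: Rigidity, Weyl Law and Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiview diffusion maps fuse $K$ sensors through a block kernel matrix whose diagonal blocks are zero, and embed the data using its top eigenvectors. For $K\ge3$ most eigenvalues of this matrix are negative, and they are discarded. We show that they reveal whether, where and how the sensors disagree. At every sample size, and without a model, one quadratic statistic of the eigenvalues vanishes exactly when the point clouds are congruent in bandwidth units. Under a common manifold model we prove a Weyl law for the whole spectrum, and show that the rescaled statistic has a limit comparable to the squared $L^2$ distance between the view metrics. The smallest eigenvalue converges to an explicit measure of the worst volume distortion, and the eigenvectors near it concentrate exponentially on the distorted region. At a nondegenerate worst point, the lowest eigenpairs are those of a harmonic oscillator. None of these limits depends on the sampling density. If no volume is distorted, the lower edge is governed by an elliptic system that detects differences of mean curvature between isometric views. Under high-dimensional noise, the lowest eigenpairs identify a faulty sensor together with the location and size of its fault.

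## 1. Introduction

Recording one system with several sensors raises two problems. The first is to extract what the resulting datasets, or *views*, have in common. The second is to find out whether they disagree, and if so where and through which sensor. The second problem matters for calibration and fault detection, and for deciding whether a fused representation should be trusted. The two are usually treated with different tools.

Kernel methods for the first problem extend diffusion maps [5]. They include two-view spectral clustering [7], alternating diffusion [16, 24], intertwined diffusion trajectories [6] and multiview diffusion maps (MDM) [17]. MDM runs a random walk that must change view at every step. Ding, Shen and Wu [8] equip it with view-dependent bandwidths, call the result GRAB-MDM, and prove pointwise bias and variance estimates and a noise bound for any number of views. They leave the eigenstructure open. Related analyses cover unpaired batches [9] and two-view fusion under noise [10]. For a single view, spectral convergence is well developed [2, 4, 12, 23], but a Gaussian kernel then produces no negative eigenvalues.

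For the second problem, one usually builds a separate operator from a pair of views [19, 20]. The closest work is that of Shnitzer et al. [20], whose antisymmetric diffusion operator has a limit with eigenfunctions supported where two manifolds differ. Its signal vanishes with the bandwidth and depends on the sampling density. Its leading term is zero for a volume-preserving map under uniform sampling.

In this paper we ask: *what is in the negative spectrum of the MDM matrix?* The question is particular to this construction. If the diagonal blocks are restored, the kernel matrix is positive semidefinite. If there are only two views, its spectrum is symmetric. To our knowledge the remaining case, $K\ge3$ views with zero diagonal blocks, has not been examined. We find that the matrix built for the first problem already addresses the second.

1. The eigenvalues decide exactly whether the point clouds are congruent (Theorem 2.1).
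2. The bulk of the spectrum measures the distance between the view metrics (Theorem 4.2 and Corollary 4.3).
3. The lower edge measures the worst volume distortion, and its eigenvectors locate it (Theorem 4.4).
4. The lowest eigenpairs converge to those of a harmonic oscillator, or to those of an elliptic system when volume is preserved (Theorem 4.5).

Two tools drive the asymptotic analysis. An exact factorization splits the matrix into a kinetic and a potential part. An isometric embedding of the sample compares the matrix with its population version in operator norm. The eigenvalues near $+1$, which are used for embedding, enter only through the Weyl law.

Section 2 gives the finite-sample results, and Section 3 sets up the model and the limiting objects. Sections 4 and 5 treat clean and noisy data. The proofs are in the appendices.

We fix the following notation. The number of views is $K\ge3$ unless stated otherwise, and $\mathbf 1$ is a vector of ones. Vectors and functions also denote the corresponding multiplication operators. For $u\in\mathbb R^{nK}$, $u_\ell\in\mathbb R^n$ is the block of view $\ell$, and $u(i)\in\mathbb R^K$ collects the entries of sample $i$. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may depend on the model, but not on the sample size or the bandwidth. An event holds *with high probability* if it fails with probability $O(n^{-2})$. Almost sure limits then follow from the Borel–Cantelli lemma.

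## 2. The multiview transition matrix and its finite-sample spectrum

### 2.1. The matrix and a rigidity theorem

View $\ell$ consists of points $y_1^\ell,\dots,y_n^\ell\in\mathbb R^{p_\ell}$ and has bandwidth $\epsilon_\ell>0$. Put
$$
W_\ell(i,j)=e^{-\|y_i^\ell-y_j^\ell\|^2/\epsilon_\ell},\qquad \hat q_\ell=W_\ell\mathbf 1,\qquad \hat r_\ell=\sum_{m\ne\ell}\hat q_m,\qquad \hat D_\ell=W_\ell\hat r_\ell .
$$
As in [8, 17], let $\mathcal K$ be the $nK\times nK$ matrix with blocks $W_\ell W_m$ for $\ell\ne m$ and zero diagonal blocks. Its degree matrix is $\mathcal D=\operatorname{diag}(\hat D_1,\dots,\hat D_K)$. The transition matrix $\mathcal A=\mathcal D^{-1}\mathcal K$ is similar to
$$
\mathcal S=\mathcal D^{-1/2}\mathcal K\mathcal D^{-1/2}.
$$
We list the eigenvalues in *increasing* order, $\theta_1\le\dots\le\theta_{nK}=1$, with orthonormal eigenvectors $u^{(k)}$ of $\mathcal S$. Define the *disagreement index*
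$$
\mathcal I=\sum_kF(\theta_k),\qquad F(\theta)=\begin{cases}(K-1)\theta^2,&\theta<0,\\-\theta^2,&\theta\ge0.\end{cases}
$$

**Theorem 2.1.** *Suppose that the points within each view are distinct. Then $\mathcal A$ has $n$ positive and $(K-1)n$ negative eigenvalues, and $\mathcal I\ge0$. Moreover, $\mathcal I=0$ if and only if $\|y_i^\ell-y_j^\ell\|^2/\epsilon_\ell$ is independent of $\ell$ for all $i,j$.*

The inequality $\mathcal I\ge0$ is an instance of a theorem of Ando and Lin [1], proved to bound chromatic numbers. What is new is the geometric meaning of equality: the eigenvalues alone decide whether $K$ labelled point clouds are congruent in bandwidth units.

**Remark 2.2.** A third view is needed. For $K=2$ the index is always zero. If also $n=2$, the eigenvalues are $\pm1$ and $\pm\prod_\ell\frac{1-W_\ell(1,2)}{1+W_\ell(1,2)}$, so every pair of views has the same spectrum as some congruent pair.

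### 2.2. An exact factorization

For $a\in(0,\infty)^K$ define
$$
t_\ell(a)=\frac{a_\ell}{\sum_{m\neq\ell}a_m},\qquad \Sigma(a)_{\ell m}=\sqrt{t_\ell(a)t_m(a)}\,1_{\ell\ne m},\qquad b(a)=-\lambda_{\min}(\Sigma(a)).
$$
The matrix $\Sigma(a)$ is similar to the transition matrix that moves from $\ell$ to $m\ne\ell$ with probability proportional to $a_m$. A matrix of this form is the leading term of the expansion in [8, Section 4].

Since $\Sigma(a)$ is congruent to $\mathbf 1\mathbf 1^\top-I$, its eigenvalues are $1$ and $K-1$ negative numbers with sum $-1$. Hence $1/(K-1)\le b(a)<1$. Equality on the left makes $\Sigma(a)+I/(K-1)$ of rank one, so that $t_\ell t_m=(K-1)^{-2}$ for all $\ell\ne m$. It therefore holds exactly when $a_1=\dots=a_K$.

Let $\Sigma(\hat q)$ act on $\mathbb R^{nK}$ by $u(i)\mapsto\Sigma(\hat q(i))u(i)$. Let $\mathcal B$ be block diagonal with blocks $\mathcal B_\ell=\hat D_\ell^{-1/2}W_\ell\,t_\ell(\hat q)^{-1/2}$.

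**Lemma 2.3.** *We have $\mathcal S=\mathcal B\,\Sigma(\hat q)\,\mathcal B^\top$. For $u_\ell=\hat D_\ell^{1/2}f$,*
$$
\|u_\ell\|^2-\|\mathcal B_\ell^\top u_\ell\|^2=\sum_i\hat q_\ell(i)\,\hat r_\ell(i)\operatorname{Var}_i(f),\tag{2.1}
$$
*where $\operatorname{Var}_i$ is the variance under the law $W_\ell(i,\cdot)/\hat q_\ell(i)$. In particular, $\|\mathcal B\|\le1$ and $\theta_1\ge-\max_ib(\hat q(i))$.*

Thus a very negative eigenvalue needs an eigenvector that varies slowly and lives where $b(\hat q)$ is large. These two requirements play the roles of kinetic and potential energy.

## 3. The manifold model and limiting objects

### 3.1. The model

We use a smooth version of the common manifold model of [8].

**Assumption 3.1.** The points $x_1,\dots,x_n$ are drawn independently from a law $\mathbb P$ with a smooth positive density on a closed connected $d$-dimensional manifold $\mathcal M$. The views are $y_i^\ell=\iota_\ell(x_i)$ for fixed smooth embeddings $\iota_\ell$. The bandwidths are $\epsilon_\ell=\epsilon h_\ell$ with fixed $h_\ell>0$ and deterministic $\epsilon=\epsilon(n)$ such that
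$$
\epsilon\to0,\qquad\delta:=\sqrt{\frac{\log n}{n\epsilon^{d/2}}}\to0 .
$$

Replacing $\iota_\ell$ by $h_\ell^{-1/2}\iota_\ell$, we take $h_\ell=1$ from now on. All geometric quantities refer to these rescaled embeddings. View $\ell$ induces a metric $g_\ell$ on $\mathcal M$, with volume $dV_\ell$, Laplace–Beltrami operator $\Delta_\ell$, scalar curvature $\mathrm{Scal}_\ell$ and covector norm $|\cdot|_\ell$. Let $\kappa_\ell$ be the length of the trace of its second fundamental form, and let $\varrho_\ell=d\mathbb P/dV_\ell$. Distances on $\mathcal M$ are measured in $g_1$.

### 3.2. The population operator and its limits

Let $k_\ell$ be the operator on $L^2(\mathbb P)$ with kernel
$$
k_\ell(x,y)=(\pi\epsilon)^{-d/2}e^{-\|\iota_\ell(x)-\iota_\ell(y)\|^2/\epsilon}.\tag{3.1}
$$
Replacing $W_\ell$ by $k_\ell$ in Section 2 defines functions $q_\ell,r_\ell,D_\ell$ and operators $B,S_\epsilon$ on $L^2(\mathbb P;\mathbb R^K)$. The compact operator $S_\epsilon$ is the symmetrization of the operator $\Omega$ in [8].

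**Definition 3.2.** For $(x,\xi)\in T^*\mathcal M$ set
$$
\sigma(x,\xi)_{\ell m}=\Sigma(\varrho(x))_{\ell m}\,e^{-(|\xi|_\ell^2+|\xi|_m^2)/4},\qquad\beta(x)=b(\varrho(x)),\qquad\beta_*=\max_{\mathcal M}\beta .
$$

These objects involve $\varrho$ only through the Jacobians $\varrho_\ell/\varrho_m=dV_m/dV_\ell$. For given $h_\ell$ they therefore *do not depend on $\mathbb P$*. We have $\beta(x)>1/(K-1)$ exactly where the volume elements differ. For three views, $\det\Sigma=2t_1t_2t_3$ gives
$$
\beta=\frac12+\frac12\sqrt{1-\frac{8\varrho_1\varrho_2\varrho_3}{(\varrho_1+\varrho_2)(\varrho_2+\varrho_3)(\varrho_3+\varrho_1)}}\,.\tag{3.2}
$$

**Definition 3.3.** In each of the following cases we define a subspace $E\subset\mathbb R^K$, a scale $s$, a quadratic form $\mathcal E$ on $E$-valued functions $\psi$, and a version $\psi^\epsilon$ of $\psi$ on $\mathcal M$.

*(a) The peaked case.* Suppose that $\beta$ has a unique maximizer $x_*$, that the eigenvalue $-\beta(x)$ of $\Sigma(\varrho(x))$ has constant multiplicity near $x_*$, and that $Q=-\operatorname{Hess}\beta(x_*)$ is positive definite. Let $E$ be the eigenspace at $x_*$. Choose a chart centered at $x_*$ in which $\mathbb P$ is Lebesgue measure, and a smooth cutoff $0\le\chi\le1$ in this chart that equals $1$ near $x_*$. On $L^2(\mathbb R^d;E)$ put
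$$
\mathcal E(\psi)=\frac12\int\Big(\beta_*\sum_\ell\nabla\psi_\ell^\top g_\ell(x_*)^{-1}\nabla\psi_\ell+z^\top Qz\,|\psi|^2\Big)dz .
$$
Set $s=\sqrt\epsilon$ and $\psi^\epsilon(x)=\epsilon^{-d/8}\chi(x)\psi(\epsilon^{-1/4}x)$.

*(b) The balanced case.* Suppose that all $\varrho_\ell$ equal one function $\varrho_0$, so that $\beta_*=1/(K-1)$. Let $E=\mathbf 1^\perp$ and
$$
c_\ell=\frac{\Delta_\ell\varrho_0}{4\varrho_0}+\frac{\kappa_\ell^2}{16}-\frac{\mathrm{Scal}_\ell}{8},\qquad\bar c=\frac1K\sum_\ell c_\ell .
$$
On $L^2(\mathbb P;E)$ put
$$
\mathcal E(\psi)=\frac1{K-1}\sum_\ell\int\Big(\frac{\varrho_0^2}2\,\big|d(\psi_\ell/\varrho_0)\big|_\ell^2+\frac K{K-1}(\bar c-c_\ell)\psi_\ell^2\Big)d\mathbb P .
$$
Set $s=\epsilon$ and $\psi^\epsilon=\psi$.

In both cases $\mathcal E$ is closed from smooth compactly supported functions. It defines a self-adjoint operator $\mathcal H$ with discrete spectrum $\lambda_1\le\lambda_2\le\cdots$.

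## 4. Asymptotic analysis

Assumption 3.1 is in force throughout this section.

### 4.1. Sampling error in operator norm

**Theorem 4.1.** *With high probability there is a linear isometry $J:\mathbb R^n\to L^2(\mathbb P)$ such that, with $J$ acting on each block,*
$$
\|J\mathcal SJ^*-S_\epsilon\|\le C\delta .
$$

The variance bound in [8, Theorem 4.4] is pointwise for a fixed test function and has order $n^{-1/2}\epsilon^{-3d/4}$. Here the order is $n^{-1/2}\epsilon^{-d/4}$ up to a logarithm, and the bound controls all eigenvalues at once.

### 4.2. The bulk: a Weyl law

**Theorem 4.2.** *Let $f\in C(\mathcal M)$, and let $\varphi(\theta)=\theta\phi(\theta)$ with $\phi\in C[-1,1]$. Almost surely,*
$$
\epsilon^{d/2}\sum_k\varphi(\theta_k)\sum_if(x_i)|u^{(k)}(i)|^2\longrightarrow\frac1{(2\pi)^d}\int_{T^*\mathcal M}f(x)\operatorname{tr}\varphi(\sigma(x,\xi))\,dx\,d\xi .
$$

This has the form of the semiclassical trace formula [26], with a matrix-valued symbol. The choice $f=1$ gives the limiting eigenvalue distribution. The choice $\varphi=F$ gives a quantitative and local counterpart of Theorem 2.1.

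**Corollary 4.3.** *For $\varphi=F$ the limit equals $\int f\,\mathsf j\,dV_1$ for a function $\mathsf j$ that does not depend on $\mathbb P$. If $C_0^{-1}g_1\le g_\ell\le C_0g_1$ for all $\ell$, then pointwise*
$$
c\sum_\ell|g_\ell-g_1|_{g_1}^2\le\mathsf j\le C\sum_\ell|g_\ell-g_1|_{g_1}^2,
$$
*where $c,C$ depend only on $d,K,C_0$. In particular, $\epsilon^{d/2}\mathcal I\to0$ if and only if $g_1=\dots=g_K$.*

The index thus detects every metric distortion, including volume-preserving shear. It needs no estimate of densities or tangent spaces.

### 4.3. The lower edge: localization and fine structure

**Theorem 4.4.** *The following hold with high probability.*

*(i) $|\theta_1+\beta_*|\le C(\sqrt\epsilon+\delta)$.*

*(ii) Let $u$ be any unit eigenvector of $\mathcal S$ with eigenvalue $\theta<0$, and let $C(\epsilon+\delta)\le\gamma\le1$. Then $Z=\{x:\beta(x)\ge|\theta|-\gamma\}$ is nonempty and*
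$$
\sum_i\exp\Big(\frac{c\gamma\operatorname{dist}(x_i,Z)}{\sqrt\epsilon}\Big)|u(i)|^2\le\frac4\gamma .
$$

A volume distortion moves the smallest eigenvalue by an amount of order one, however small the fixed region that carries it. If $\beta_*>1/(K-1)+2\gamma$ for a fixed $\gamma>0$, Theorem 4.2 gives order $\epsilon^{-d/2}$ eigenvalues below $-1/(K-1)-2\gamma$. By (ii), all their eigenvectors decay exponentially away from the distorted region.

To compare eigenvectors with functions, write $Rf=n^{-1/2}(f(x_i))_{i\le n}$.

**Theorem 4.5.** *In either case of Definition 3.3, suppose that $\delta=o(s)$. Almost surely, for every fixed $k$,*
$$
\theta_k=-\beta_*+s\lambda_k+o(s).
$$
*If $\mathcal H\psi=\lambda\psi$ and $\|\psi\|=1$, then $\|R\psi^\epsilon\|\to1$, and the distance from $R\psi^\epsilon$ to $\operatorname{span}\{u^{(k)}:\lambda_k=\lambda\}$ tends to zero.*

To interpret the peaked case, suppose that $E$ is spanned by one unit vector $e$, which is automatic for $K=3$. Let $\omega_1^2,\dots,\omega_d^2$ be the eigenvalues of $\beta_*\sum_\ell e_\ell^2\,g_\ell(x_*)^{-1}Q$. The lowest eigenvalues of $\mathcal A$ are then
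$$
-\beta_*+\sqrt\epsilon\,\sum_{j=1}^d\Big(m_j+\frac12\Big)\omega_j+o(\sqrt\epsilon),\qquad m_j\in\{0,1,2,\dots\}.
$$
The eigenvectors are sampled Hermite functions of width $\epsilon^{1/4}$, centered at the point of worst distortion. The mechanism is the harmonic approximation known for Schrödinger operators [14, 22] and semiclassical random walks [3]. Here the potential well is created by the disagreement between sensors.

In the balanced case the edge sees extrinsic geometry.

**Corollary 4.6.** *In the balanced case $\lambda_1\le0$, with equality if and only if $c_1=\dots=c_K$ on $\mathcal M$. In particular, suppose that $g_1=\dots=g_K$ and $\delta=o(\epsilon)$. Then $\epsilon^{-1}\big(\theta_1+\frac1{K-1}\big)$ converges almost surely. The limit is zero if $\kappa_1=\dots=\kappa_K$ on $\mathcal M$, and is strictly negative otherwise.*

**Remark 4.7.** Theorem 4.5 requires $n\epsilon^{d/2+1}\gg\log n$ in the peaked case and $n\epsilon^{d/2+2}\gg\log n$ in the balanced case. We do not claim that these conditions are sharp. Other degenerate maxima of $\beta$ are covered by Theorem 4.4, but not by Theorem 4.5.

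## 5. High-dimensional noisy views

We now allow noise whose level depends on the sensor and on the location, and bandwidths that depend on the data.

**Assumption 5.1.** Assumption 3.1 holds with two changes. First,
$$
y_i^\ell=\iota_\ell(x_i)+\sqrt{\epsilon\,\nu_\ell(x_i)/p_\ell}\;\zeta_i^\ell ,
$$
where $\iota_\ell$ is padded with zeros to dimension $p_\ell=p_\ell(n)$. The functions $\nu_\ell\ge0$ are fixed and smooth, and the $\zeta_i^\ell\sim N(0,I_{p_\ell})$ are independent of each other and of the sample. Second, $\max_\ell|\epsilon_\ell/\epsilon-1|\le\tau$ with high probability, for a deterministic $\tau=\tau(n)$. We require
$$
\delta'=\delta+\tau+\sqrt{\log n/\min_\ell p_\ell}\to0 .
$$

The noise energy is here of the same order as the bandwidth. The bound in [8, Theorem 5.2] requires it to be of smaller order.

**Theorem 5.2.** *Under Assumption 5.1, Theorems 4.1, 4.2 and 4.4 and the peaked case of Theorem 4.5 remain valid after the following substitutions. Replace $\delta$ by $\delta'$, multiply (3.1) by $e^{-\nu_\ell(x)-\nu_\ell(y)}$, and replace $\varrho_\ell$ by $\varrho_\ell e^{-2\nu_\ell}$ in Definitions 3.2 and 3.3(a).*

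It is known that high-dimensional noise rescales the rows and columns of a Gaussian kernel [11, 15]. The negative spectrum turns this bias into a diagnostic.

**Corollary 5.3.** *Under Assumption 5.1, suppose that $g_1=\dots=g_K$ and $\nu_2=\dots=\nu_K=0$. Almost surely,*
$$
-\tfrac12\log\big(|\theta_1|^{-1}-K+2\big)\longrightarrow\max\nu_1 .
$$
*Suppose also that $\nu_1$ has a unique maximizer $x_*$, that this maximum is nondegenerate, and that $\delta'=o(\sqrt\epsilon)$. Then $u^{(1)},\dots,u^{(K-2)}$ concentrate at $x_*$ on the scale $\epsilon^{1/4}$, and*
$$
\sum_{k=1}^{K-2}\|u_\ell^{(k)}\|^2\longrightarrow\begin{cases}0,&\ell=1,\\(K-2)/(K-1),&\ell\ge2.\end{cases}
$$

The smallest eigenvalue gives the size of the fault, its eigenvector gives the location, and the empty block names the sensor.

**Remark 5.4.** Assumption 5.1 covers the percentile bandwidths of [8] with fixed percentiles and a deterministic global factor $\epsilon$. Indeed, for independent $x,x'\sim\mathbb P$, the law of $\|\iota_\ell(x)-\iota_\ell(x')\|^2$ has an interval as its support and no atom at zero. Its quantile $h_\ell$ is therefore unique and positive. The noise changes all squared distances by $o(1)$, so Hoeffding's inequality for U-statistics gives some $\tau\to0$. We do not analyze the grid search for the global factor.

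## Appendix A. Technical preparation

We treat clean and noisy data together. The kernel $k_\ell$ includes the factor $e^{-\nu_\ell(x)-\nu_\ell(y)}$, we put $a_\ell=\varrho_\ell e^{-2\nu_\ell}$, and $\delta$ stands for $\delta'$ in the noisy case. For clean data $\nu_\ell=0$.

### A.1. Kernel expansions

The pointwise form of the next expansion is classical [5, 13]. We need it in Sobolev norms.

**Lemma A.1.** *Let $L_\ell f=e^{-\nu_\ell}\big(\tfrac14\Delta_\ell+\tfrac1{16}\kappa_\ell^2-\tfrac18\mathrm{Scal}_\ell\big)(\varrho_\ell e^{-\nu_\ell}f)$. Then*
$$
\|k_\ell f-a_\ell f\|\le C\epsilon^{j/2}\|f\|_{H^j}\quad(j=0,1,2),\qquad\|k_\ell f-a_\ell f-\epsilon L_\ell f\|\le C\epsilon^2\|f\|_{H^4}.
$$
*For every $m$, the same bounds hold with the norms $(L^2,H^j)$ replaced by $(C^m,C^{m+j})$. Consequently $q_\ell=a_\ell+\epsilon L_\ell1+O(\epsilon^2)$ in every $C^m$, and*
$$
\|(B-I)f\|\le C\sqrt\epsilon\,\|f\|_{H^1},\qquad\|(B^*-I)f\|\le C\epsilon\|f\|_{H^2},\tag{A.1}
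$$
$$
\|(S_\epsilon-\Sigma(a)-\epsilon L)f\|\le C\epsilon^2\|f\|_{H^4}.\tag{A.2}
$$
*Here $L$ is a symmetric matrix differential operator whose $(\ell,m)$ entry is $\frac14\Sigma(a)_{\ell m}(\Delta_\ell+\Delta_m)$ plus terms of order at most one.*

*Proof.* By a partition of unity, we may assume that $f$ is supported in a small convex chart. There $\|\iota_\ell(x)-\iota_\ell(y)\|^2=(x-y)^\top G(x,y)(x-y)$, with $G$ smooth and uniformly positive definite. Insert cutoffs and substitute $y=x+hz$ with $h=\sqrt\epsilon$. Up to an exponentially small smooth kernel,
$$
k_\ell f(x)=\int A(x,z,h)f(x+hz)\,dz .
$$
The amplitude $A$ is smooth for $|h|\le1$, all its derivatives have Gaussian decay in $z$, and $A(x,-z,-h)=A(x,z,h)$. The integral is therefore even in $h$. Taylor's formula in $h$ and Minkowski's inequality give the remainder bounds in both scales of norms.

To find the coefficients, use $g_\ell$-normal coordinates $w$ at $x$. The squared chord length is $|w|^2-|\mathrm{II}(w,w)|^2/12+O(|w|^5)$, and the volume density is $1-\mathrm{Ric}(w,w)/6+O(|w|^3)$. Integration against $N(0,\frac\epsilon2I)$ gives the term $\frac\epsilon4\Delta_\ell$ and the potential
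$$
\epsilon\big[(\kappa_\ell^2+2|\mathrm{II}|^2)/48-\mathrm{Scal}_\ell/12\big].
$$
The Gauss equation $|\mathrm{II}|^2=\kappa_\ell^2-\mathrm{Scal}_\ell$ yields $L_\ell$.

It follows that $q_\ell,r_\ell,D_\ell$ have expansions in every $C^m$, with positive leading terms $a_\ell$, $\sum_{m\ne\ell}a_m$ and $a_\ell\sum_{m\ne\ell}a_m$. Composing the expansions gives (A.1) and (A.2). ∎

### A.2. An isometric embedding of the sample

Call an $\epsilon$-dependent kernel $w$ *admissible* if, for all $i,j\ge0$,
$$
|\nabla_x^i\nabla_y^jw(x,y)|\le C_{ij}\,\epsilon^{-(d+i+j)/2}e^{-c\operatorname{dist}(x,y)^2/\epsilon}.
$$
Write $[w]=n^{-1}(w(x_i,x_j))_{i,j}$. Let $\mathcal L\ge0$ be the operator on $L^2(\mathbb P)$ with form $\int|df|_1^2\,d\mathbb P$, and set $\Lambda=(I+\epsilon\mathcal L)^{-d}$.

The next lemma adds a polar decomposition to the reproducing kernel method of [18].

**Lemma A.2.** *With high probability there is an isometry $J:\mathbb R^n\to L^2(\mathbb P)$ such that*
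$$
\|JRf-f\|\le C\delta\|\Lambda^{-3}f\|,\qquad\|J[w]J^*-w\|\le C_w\delta\tag{A.3}
$$
*for all smooth $f$ and all admissible $w$.*

*Proof.* Write $\Lambda f(x)=\langle\phi_x,f\rangle$. The heat kernel of $\mathcal L$ satisfies $p_t(x,x)\le C(1+t^{-d/2})$, so
$$
\|\phi_x\|^2=\frac1{\Gamma(2d)}\int_0^\infty t^{2d-1}e^{-t}p_{\epsilon t}(x,x)\,dt\le C\epsilon^{-d/2}.
$$
For $\Phi=R\Lambda$, the operator $\Phi^*\Phi=n^{-1}\sum_i\phi_{x_i}\otimes\phi_{x_i}$ has mean $\Lambda^2$.

We use the intrinsic Bernstein inequality [25, Theorem 7.7.1]. If $X_i$ are independent, centered and self-adjoint, with $\|X_i\|\le U$ and $\sum\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+U/3$,
$$
\Pr\Big(\Big\|\sum X_i\Big\|>t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).
$$
It extends to Hilbert–Schmidt operators by finite-rank compression. Take $X_i=(\phi_{x_i}\otimes\phi_{x_i}-\Lambda^2)/n$, $U=C/(n\epsilon^{d/2})$ and $V=U\Lambda^2$. Since $\|\Lambda\|=1$ and $\operatorname{tr}\Lambda^2\le C\epsilon^{-d/2}\le Cn$, we obtain $\|\Phi^*\Phi-\Lambda^2\|\le C\delta$ with high probability.

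The sample points are almost surely distinct, so $\Phi$ is onto. Then $J=\Phi^*(\Phi\Phi^*)^{-1/2}$ is an isometry, and $J\Phi=(\Phi^*\Phi)^{1/2}=:\hat\Lambda$. Note that $\|e^{-t\Lambda}\Lambda^2\|\le\min(1,t^{-2})$. Differentiating $e^{-t\hat\Lambda}(\hat\Lambda-\Lambda)e^{-t\Lambda}\Lambda^2$ in $t$ therefore gives
$$
(JR-I)\Lambda^3=(\hat\Lambda-\Lambda)\Lambda^2=\int_0^\infty e^{-t\hat\Lambda}(\hat\Lambda^2-\Lambda^2)e^{-t\Lambda}\Lambda^2\,dt .
$$
The right side has norm at most $C\delta$, which is the first bound.

For admissible $w$, the kernel $G=(I+\epsilon\mathcal L_x)^{3d}(I+\epsilon\mathcal L_y)^{3d}w$ defines an operator of norm at most $C_w$, by Schur's test. Now $w=\Lambda^3G\Lambda^3$ and $J[w]J^*=(JR\Lambda^3)G(JR\Lambda^3)^*$. The second bound follows. ∎

### A.3. Degrees and noise

Multiply all $W_\ell$ by $n^{-1}(\pi\epsilon)^{-d/2}$. This changes neither $\mathcal S$ nor $\mathcal B$. We use this normalization here and in Appendix C.

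**Lemma A.3.** *With high probability the following hold.*

*(i) The absolute row sums of $W_\ell-[k_\ell]$ are at most $C\delta$.*

*(ii) $\hat q_\ell(i)=q_\ell(x_i)+O(\delta)$ and $\hat D_\ell(i)=D_\ell(x_i)+O(\delta)$, uniformly in $i$.*

*(iii) $\max_i\sum_jW_\ell(i,j)\,e^{\operatorname{dist}(x_i,x_j)/\sqrt\epsilon}\le C$.*

*Proof.* Let $w$ be a deterministic kernel with $|w|\le C\epsilon^{-d/2}e^{-c\operatorname{dist}^2/\epsilon}$. Given $x_i$, the variables $w(x_i,x_j)$ with $j\ne i$ are independent, with size and variance $O(\epsilon^{-d/2})$. The scalar Bernstein inequality and a union bound give
$$
\max_i\Big|\frac1n\sum_jw(x_i,x_j)-\int w(x_i,y)\,d\mathbb P(y)\Big|\le C\delta .\tag{A.4}
$$
The term $j=i$ contributes $O(1/(n\epsilon^{d/2}))$ and is absorbed in this bound.

For clean data, (i) is trivial. For noisy data, put $\rho_{ij}=\|\iota_\ell(x_i)-\iota_\ell(x_j)\|^2/\epsilon$. Gaussian and chi-square tail bounds give, simultaneously for $i\ne j$,
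$$
\|y_i^\ell-y_j^\ell\|^2/\epsilon_\ell=\rho_{ij}+\nu_\ell(x_i)+\nu_\ell(x_j)+O\big(\delta(1+\rho_{ij})\big).
$$
The off-diagonal entries of $W_\ell-[k_\ell]$ are therefore at most $C\delta n^{-1}\epsilon^{-d/2}e^{-\rho_{ij}/2}$ in absolute value. The diagonal entries are $O(1/(n\epsilon^{d/2}))$. Chordal and geodesic distances are comparable, so (A.4) gives (i) and (iii).

Part (ii) follows from (i) and from (A.4) applied to $k_\ell(x,y)$ and $k_\ell(x,y)r_\ell(y)$. ∎

## Appendix B. Proofs for Section 2

### B.1. Proof of Theorem 2.1

A Gaussian kernel matrix on distinct points is positive definite, so $N_\ell=\hat D_\ell^{-1/2}W_\ell$ is invertible. The off-diagonal blocks of $\mathcal S$ are $N_\ell N_m^\top$. Thus $\mathcal S$ is congruent to $(\mathbf 1\mathbf 1^\top-I)\otimes I_n$, and Sylvester's law of inertia gives the eigenvalue count.

*The inequality.* We recall the argument of [1] in a form that tracks equality. Write $\mathcal S=X-Y$ with $X,Y\succeq0$ and $XY=0$. The matrices $X$ and $Y$ have the same block diagonal part $Z\ne0$, and $\operatorname{tr}XZ=\operatorname{tr}YZ=\|Z\|_F^2$. Bessel's inequality for the orthogonal pair $X,Y$ gives
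$$
\|X\|_F^{-2}+\|Y\|_F^{-2}\le\|Z\|_F^{-2}.\tag{B.1}
$$
As $X$ has rank $n$, its blocks are $\Gamma_\ell\Gamma_m^\top$ for some $n\times n$ matrices $\Gamma_\ell$. Put $M_\ell=\Gamma_\ell^\top\Gamma_\ell$. Then $\|X\|_F=\|\sum M_\ell\|_F$ and $\|Z\|_F^2=\sum\|M_\ell\|_F^2$, so
$$
K\|Z\|_F^2-\|X\|_F^2=\sum_{\ell<m}\|M_\ell-M_m\|_F^2\ge0 .\tag{B.2}
$$
Together, (B.1) and (B.2) give $\mathcal I=(K-1)\|Y\|_F^2-\|X\|_F^2\ge0$.

*The equality case.* Suppose that $\mathcal I=0$. Then (B.1) and (B.2) are both equalities. By (B.2), all $M_\ell$ equal one matrix $M$. By (B.1), $Z$ equals its projection on the span of $X$ and $Y$, which is $(X+(K-1)Y)/K$. Comparing off-diagonal blocks gives
$$
N_\ell N_m^\top=\tfrac K{K-1}\Gamma_\ell\Gamma_m^\top\qquad(\ell\ne m).
$$
Hence each $\Gamma_\ell$ is invertible, and $O_\ell=\Gamma_\ell^{-1}N_\ell$ satisfies $O_\ell O_m^\top=\frac K{K-1}I$ for $\ell\ne m$. Any two indices can be compared with a third, so all $O_\ell$ equal one matrix $O$. Therefore
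$$
W_\ell\hat D_\ell^{-1}W_\ell=N_\ell^\top N_\ell=O^\top MO=:T\succ0
$$
does not depend on $\ell$.

The matrix $\hat D_\ell^{-1}=W_\ell^{-1}TW_\ell^{-1}$ is diagonal, while $W_m-W_\ell$ has zero diagonal. With $G=W_\ell^{-1}-W_m^{-1}$, this gives
$$
\begin{aligned}
0&=\operatorname{tr}\big[(\hat D_\ell^{-1}-\hat D_m^{-1})(W_m-W_\ell)\big]\\
&=\operatorname{tr}\big[T\big(W_\ell^{-1}W_mW_\ell^{-1}-W_\ell^{-1}+W_m^{-1}W_\ell W_m^{-1}-W_m^{-1}\big)\big]\\
&=\operatorname{tr}\big[TG(W_\ell+W_m)G\big]=\|(W_\ell+W_m)^{1/2}GT^{1/2}\|_F^2 .
\end{aligned}
$$
Thus $G=0$ and $W_\ell=W_m$, which is the asserted equality of distances.

Conversely, if all $W_\ell$ coincide, then $\mathcal S=(\mathbf 1\mathbf 1^\top-I)\otimes N_1N_1^\top$, and $\mathcal I=0$. ∎

### B.2. Proof of Lemma 2.3

The factorization is immediate from the definitions. With $P=\hat q_\ell^{-1}W_\ell$, symmetry of $W_\ell$ gives
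$$
\|u_\ell\|^2=\sum_i\hat q_\ell(i)\hat r_\ell(i)(Pf^2)(i),\qquad\mathcal B_\ell^\top u_\ell=\sqrt{\hat q_\ell\hat r_\ell}\;Pf .
$$
Subtracting the squared norm of the second expression from the first proves (2.1). The other claims follow from (2.1) and the factorization. The same proof, with integrals in place of sums, applies to $B$ and $S_\epsilon$. ∎

## Appendix C. Proofs for Sections 4 and 5

We keep the conventions of Appendix A, so the proofs of the four theorems also establish Theorem 5.2.

### C.1. Proof of Theorem 4.1

The kernel $w_\ell(x,y)=D_\ell(x)^{-1/2}k_\ell(x,y)$ is admissible, and so is $f(x)w_\ell(x,y)$ for any fixed smooth $f$. For $\ell\ne m$, Lemma A.3 and Schur's test show that the $(\ell,m)$ block of $f\mathcal S$ is within $C_f\delta$ of $[fw_\ell][w_m]^\top$. The same block of $fS_\epsilon$ is $(fw_\ell)w_m^*$. Insert $J^*J=I$ between the two matrix factors and apply (A.3) to obtain
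$$
\|Jf\mathcal SJ^*-fS_\epsilon\|\le C_f\delta .\tag{C.1}
$$
The theorem is the case $f=1$. ∎

### C.2. Proof of Theorem 4.2

Both $W_\ell$ and $k_\ell$ are positive semidefinite, with bounded norm and trace at most $(\pi\epsilon)^{-d/2}$. The degrees are bounded below. Hence $\mathcal S$ and $S_\epsilon$ have trace norm $O(\epsilon^{-d/2})$. The trace norm of $\sigma$ is integrable on $T^*\mathcal M$.

By uniform approximation of $f$ and $\phi$, it suffices to treat smooth $f$ and $\varphi(\theta)=\theta^m$ with $m\ge1$. For $m=1$ both sides vanish.

Let $m\ge2$. The left side is $\epsilon^{d/2}\operatorname{tr}[(Jf\mathcal SJ^*)(J\mathcal SJ^*)^{m-1}]$. Replace the factors one at a time using (C.1), each time estimating one other factor in trace norm. The result is $\epsilon^{d/2}\operatorname{tr}(fS_\epsilon^m)+O(\delta)$.

This trace is a sum over cyclic sequences $\ell_1,\dots,\ell_m$ with distinct neighbors. Each term integrates a cycle of $2m$ kernels. Fix the variable $x$ at which $f$ is evaluated, and write the others as $\exp_x(\sqrt\epsilon z_j)$. The rescaled integrand is dominated by $Ce^{-c\sum|z_j|^2}$.

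Each factor $k_\ell\,d\mathbb P$ converges to $a_\ell(x)$ times the Gaussian convolution kernel with Fourier transform $e^{-|\xi|_\ell^2/4}$. Each $D_\ell$ converges to $a_\ell(x)^2/t_\ell(a(x))$. By dominated convergence and Fourier inversion, $\epsilon^{d/2}$ times the term tends to
$$
(2\pi)^{-d}\int f(x)\prod_{j=1}^mt_{\ell_j}(a(x))\,e^{-|\xi|_{\ell_j}^2/2}\,dx\,d\xi .
$$
The sum of these products over cyclic sequences is $\operatorname{tr}\sigma^m$. ∎

### C.3. Proof of Corollary 4.3

In $g_1$-orthonormal coordinates at $x$, we have $\mathsf j(x)=(2\pi)^{-d}\int\operatorname{tr}F(\sigma)\,d\xi$. The off-diagonal entries of $\sigma$ are $(\tilde t_\ell\tilde t_m)^{1/2}$, where $\tilde t_\ell=t_\ell(\varrho)e^{-|\xi|_\ell^2/2}$. Its eigenvalues are $-\mu_1,\dots,-\mu_{K-1}<0$ and $\sum_j\mu_j$. With $\bar\mu$ the mean of the $\mu_j$,
$$
\operatorname{tr}F(\sigma)=(K-1)\sum_j(\mu_j-\bar\mu)^2 .
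$$

For the upper bound, compare $\sigma$ with $\tilde t_1(\mathbf 1\mathbf 1^\top-I)$. Weyl's inequality and the mean value theorem give
$$
|\mu_j-\tilde t_1|\le K\max_\ell|\tilde t_\ell-\tilde t_1|\le Ce^{-c|\xi|^2}\max_\ell|g_\ell-g_1| .
$$
Squaring and integrating in $\xi$ proves the upper bound.

For the lower bound, $\sigma+\bar\mu I$ is within $(\operatorname{tr}F(\sigma))^{1/2}$ of a bounded matrix of rank one. Its principal minors $\bar\mu^2-\tilde t_\ell\tilde t_m$ are therefore $O((\operatorname{tr}F(\sigma))^{1/2})$. Subtracting two of them gives
$$
\tilde t_m^2(\tilde t_\ell-\tilde t_1)^2\le C\operatorname{tr}F(\sigma)\qquad(m\notin\{1,\ell\}).
$$
On $|\xi|\le1$ all $\tilde t_m$ are bounded below, so there $(\log\tilde t_\ell-\log\tilde t_1)^2\le C\operatorname{tr}F(\sigma)$.

The difference of logarithms is a polynomial of degree at most two in $\xi$, with quadratic part $\frac12\xi^\top(g_1^{-1}-g_\ell^{-1})\xi$. Its $L^2$ norm on the unit ball controls its coefficients. Since $|g_\ell-g_1|\le C|g_\ell^{-1}-g_1^{-1}|$, the lower bound follows. ∎

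### C.4. Proof of Theorem 4.4

Put $U=\Sigma(a)+\beta_*I\succeq0$. For $v=B^*u$, the factorization gives
$$
\langle u,(S_\epsilon+\beta_*)u\rangle=\beta_*(\|u\|^2-\|v\|^2)+\langle v,(\Sigma(q)+\beta_*)v\rangle,\tag{C.2}
$$
where $\Sigma(q)+\beta_*=U+O(\epsilon)$. Hence $S_\epsilon\succeq-\beta_*-C\epsilon$.

*Part (i).* Let $x_*$ maximize $\beta$, and let $e$ be a unit vector in $\ker U(x_*)$. The smooth function $e^\top Ue\ge0$ vanishes at $x_*$, so it is $O(\operatorname{dist}(x,x_*)^2)$. Let $\Psi$ be $e$ times a normalized smooth bump of width $\epsilon^{1/4}$ at $x_*$. Then $\|\Psi\|_{H^j}\le C\epsilon^{-j/4}$, and (A.2) gives $\langle\Psi,(S_\epsilon+\beta_*)\Psi\rangle\le C\sqrt\epsilon$. Theorem 4.1 transfers both bounds to $\theta_1$.

*Part (ii).* By Lemmas A.1 and A.3, $|b(\hat q(i))-\beta(x_i)|\le\gamma/2$ for all $i$. Lemma 2.3 then shows that $Z\ne\emptyset$. If every $x_i$ lies in $Z$, there is nothing to prove. Otherwise $|\theta|>\gamma$.

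Let $w_i=\exp(\alpha\operatorname{dist}(x_i,Z)/\sqrt\epsilon)$ with $0<\alpha\le1$. Then $|w_i/w_j-1|\le\alpha e^{\operatorname{dist}(x_i,x_j)/\sqrt\epsilon}$. Lemma A.3 and Schur's test give
$$
\|w^{\pm1}\mathcal B^\top w^{\mp1}-\mathcal B^\top\|\le C\alpha .
$$
Set $\tilde u=wu$, $\tilde v=w\mathcal B^\top u$ and $v'=w^{-1}\mathcal B^\top w^2u$. Both $\tilde v$ and $v'$ lie within $C\alpha\|\tilde u\|$ of $\mathcal B^\top\tilde u$. As $w$ commutes with $\Sigma(\hat q)$,
$$
\theta\|\tilde u\|^2=\langle w^2u,\mathcal Su\rangle=\langle v',\Sigma(\hat q)\tilde v\rangle\ge\langle\tilde v,\Sigma(\hat q)\tilde v\rangle-C\alpha\|\tilde u\|^2 .
$$
The samples in $Z$ have $w_i=1$, so they contribute at least $-\|\mathcal B^\top u\|^2\ge-1$ to the last inner product. At every other sample, $\Sigma(\hat q(i))\succeq-(|\theta|-\gamma/2)$. Since $\|\tilde v\|\le(1+C\alpha)\|\tilde u\|$, we conclude that
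$$
(\gamma/2-C\alpha)\|\tilde u\|^2\le1 .
$$
Taking $\alpha$ to be a small constant multiple of $\gamma$ completes the proof. ∎

### C.5. Proof of Theorem 4.5

Write $u_\epsilon\rightsquigarrow\psi$ if $\|u_\epsilon-\psi^\epsilon\|\to0$, where $\psi$ is square integrable and may take values in $\mathbb R^K$. Inner products pass to the limit under this convergence. Let $\Pi_E$ be the orthogonal projection onto $E$.

*Step 1: consistency.* For each smooth, compactly supported, $E$-valued $\psi$ we construct $\Psi$ such that
$$
\Psi\rightsquigarrow\psi,\qquad s^{-1}(S_\epsilon+\beta_*)\Psi\rightsquigarrow\psi',\qquad\Pi_E\psi'=\mathcal H\psi .\tag{C.3}
$$

In the peaked case, let $\Pi(x)$ be the eigenprojection of $\Sigma(a(x))$ for $-\beta(x)$, which is smooth near $x_*$. Take $\Psi=\Pi\psi^\epsilon$. Then $U\Psi=(\beta_*-\beta)\Psi$ and $\|\Psi\|_{H^j}\le C\epsilon^{-j/4}$. After division by $s$, the remainder in (A.2) is $O(\sqrt\epsilon)$. Terms with fewer than two derivatives on $\psi$ are $O(\epsilon^{1/4})$. Hence
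$$
\psi'=\tfrac12z^\top Qz\,\psi+\tfrac14(\boldsymbol\Delta\Sigma_*+\Sigma_*\boldsymbol\Delta)\psi ,
$$
where $\Sigma_*=\Sigma(a(x_*))$ and $\boldsymbol\Delta=\operatorname{diag}(\nabla^\top g_\ell(x_*)^{-1}\nabla)$. Since $\Sigma_*\Pi_E=\Pi_E\Sigma_*=-\beta_*\Pi_E$, we obtain (C.3).

In the balanced case take $\Psi=\psi$. Then $U\psi=0$ and $\psi'=L\psi$. By polarization, it remains to show that $\langle\psi,L\psi\rangle=\mathcal E(\psi)$. We evaluate the two terms of (C.2) at $u=\psi$.

By Lemma A.1, the local variance of a smooth function $f$ in view $\ell$ is $\frac\epsilon2|df|_\ell^2+O(\epsilon^2)$. Both $q_\ell r_\ell$ and $D_\ell$ equal $(K-1)\varrho_0^2+O(\epsilon)$ in every $C^m$. By (2.1), the first term is
$$
\frac{\epsilon}{2(K-1)}\sum_\ell\int\varrho_0^2\,|d(\psi_\ell/\varrho_0)|_\ell^2\,d\mathbb P+O(\epsilon^2).
$$
In the second term we may replace $v$ by $\psi$ at cost $O(\epsilon^2)$, because $v=\psi+O(\epsilon)$ by (A.1) and $U\psi=0$. From $q_\ell=\varrho_0(1+\epsilon c_\ell)+O(\epsilon^2)$ we get
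$$
t_\ell(q)=\frac1{K-1}+\frac{\epsilon K}{(K-1)^2}(c_\ell-\bar c)+O(\epsilon^2).
$$
As $\sum_\ell\psi_\ell=0$,
$$
\begin{aligned}
\psi^\top(\Sigma(q)+\beta_*)\psi&=\Big(\sum_\ell\sqrt{t_\ell}\,\psi_\ell\Big)^2+\sum_\ell(\beta_*-t_\ell)\psi_\ell^2\\
&=\frac{\epsilon K}{(K-1)^2}\sum_\ell(\bar c-c_\ell)\psi_\ell^2+O(\epsilon^2).
\end{aligned}
$$
The two terms add up to $\epsilon\mathcal E(\psi)+O(\epsilon^2)$, as required.

*Step 2: compactness.* Suppose that $\|u\|=1$ and $\langle u,(S_\epsilon+\beta_*)u\rangle\le Cs$ along a sequence $\epsilon\to0$. We claim that along a subsequence $u\rightsquigarrow\psi$ for some $\psi$ in the domain of $\mathcal E$.

With $v=B^*u$, (C.2) and $\epsilon\le s$ give
$$
\|u\|^2-\|v\|^2\le Cs,\qquad\langle v,Uv\rangle\le Cs .\tag{C.4}
$$
Write $v_\ell=\sqrt{q_\ell r_\ell}\,Pf$, where $f=D_\ell^{-1/2}u_\ell$ and $P$ has kernel $p(x,y)=k_\ell(x,y)/q_\ell(x)$. We have $\int\nabla_xp\,d\mathbb P(y)=0$ and $|\nabla_x\log p|\le C(1+\operatorname{dist}(x,y)/\epsilon)$. By Cauchy–Schwarz,
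$$
|\nabla Pf(x)|^2\le\operatorname{Var}_x(f)\int|\nabla_x\log p|^2\,p\,d\mathbb P(y)\le C\epsilon^{-1}\operatorname{Var}_x(f).
$$
Now (2.1) and (C.4) yield $\|v\|_{H^1}^2\le Cs/\epsilon$. Since $0\preceq I-BB^*\preceq I$, (C.4) and (A.1) also yield
$$
\|u-v\|\le\|(I-BB^*)u\|+\|(B-I)v\|\le C\sqrt s .
$$

In the balanced case $v$ is bounded in $H^1$, and $U\succeq c(I-\Pi_E)$. Rellich's theorem and (C.4) prove the claim.

In the peaked case $U(x)\succeq\beta_*-\beta(x)\ge c\operatorname{dist}(x,x_*)^2$. Hence $\|(1-\chi^2)v\|\to0$, and the functions $z\mapsto\epsilon^{d/8}(\chi v)(\epsilon^{1/4}z)$ are bounded in $H^1(\mathbb R^d)\cap L^2(|z|^2dz)$. This space embeds compactly in $L^2$, so a subsequence converges to some $\psi$ in it, and $v\rightsquigarrow\psi$. Finally, $U(x)\succeq c(I-\Pi_E)-C\operatorname{dist}(x,x_*)$. With (C.4), this forces $\psi$ to take values in $E$.

*Step 3: the population spectrum.* Let $\theta_k^\epsilon$ be the $k$-th lowest eigenvalue of $S_\epsilon$. The map $\psi\mapsto\Psi$ is linear, and the test functions form a core for $\mathcal E$. By (C.3) and the min–max principle,
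$$
\limsup s^{-1}(\theta_k^\epsilon+\beta_*)\le\lambda_k .
$$
These numbers are bounded below by (C.2).

By Step 2, every sequence $\epsilon\to0$ has a subsequence along which $s^{-1}(\theta_j^\epsilon+\beta_*)\to\lambda_j'$ for $j\le k$, and the corresponding orthonormal eigenfunctions converge to orthonormal $\psi^{(j)}$ in the domain of $\mathcal E$. Pairing the eigenvalue equation with $\Psi$ and using (C.3) gives
$$
\mathcal E(\psi^{(j)},\psi)=\lambda_j'\langle\psi^{(j)},\psi\rangle
$$
for every test function $\psi$. Thus the $\psi^{(j)}$ are $k$ orthonormal eigenfunctions of $\mathcal H$, and $\lambda_k'\ge\lambda_k$. This proves convergence of the eigenvalues.

For $k$ large enough, the $\psi^{(j)}$ with $\lambda_j=\lambda$ form a basis of $\ker(\mathcal H-\lambda)$. So for $\psi$ in this kernel, the distance from $\psi^\epsilon$ to the span of the corresponding eigenfunctions of $S_\epsilon$ tends to zero.

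*Step 4: the sample.* Since $\delta=o(s)$, Theorem 4.1 and Weyl's inequality transfer the eigenvalue limits to $\mathcal S$. Distinct eigenvalue clusters are separated by gaps of order $s$. The Davis–Kahan theorem therefore transfers their spectral projections to $J\mathcal SJ^*$, whose eigenvectors are the $Ju^{(k)}$.

Eigenfunctions of $\mathcal H$ are smooth by ellipticity. In the peaked case they are Schwartz functions by global ellipticity [21]. Hence $\|\Lambda^{-3}\psi^\epsilon\|\le C$, and (A.3) gives $\|JR\psi^\epsilon-\psi^\epsilon\|\to0$. As $J$ is an isometry, the eigenvector statements follow. ∎

### C.6. Proofs of Corollaries 4.6 and 5.3

For Corollary 4.6, let $e$ run over an orthonormal basis of $\mathbf 1^\perp$. The functions $\varrho_0e$ have no gradient energy. Since $\sum_ee_\ell^2=1-1/K$ and $\sum_\ell(\bar c-c_\ell)=0$, we have $\sum_e\mathcal E(\varrho_0e)=0$. Hence $\lambda_1\le0$.

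If $\lambda_1=0$, then $\mathcal E\ge0$ and each $\varrho_0e$ lies in $\ker\mathcal H$. This means that $\sum_\ell(\bar c-c_\ell)e_\ell e_\ell'=0$ pointwise for all $e,e'\in\mathbf 1^\perp$. Taking $e=e'$ to be a difference of two coordinate vectors gives $c_\ell+c_m=2\bar c$ for all $\ell\ne m$. As $K\ge3$, all $c_\ell$ agree. Conversely, if they agree, then $\mathcal E\ge0$. For equal metrics $c_\ell-c_m=(\kappa_\ell^2-\kappa_m^2)/16$, and Theorem 4.5 gives the last assertion.

For Corollary 5.3, the vector $a$ is proportional to $(e^{-2\nu_1},1,\dots,1)$. On $E=\{e:e_1=0,\ \sum_\ell e_\ell=0\}$, the matrix $\Sigma(a)$ acts as $-1/(K-2+e^{-2\nu_1})$. Its trace is zero, so its remaining negative eigenvalue is $-e^{-2\nu_1}/(K-2+e^{-2\nu_1})$. Thus
$$
\beta=\frac1{K-2+e^{-2\nu_1}},
$$
and the noisy version of Theorem 4.4(i) gives the first limit.

Under the additional hypotheses $\nu_1(x_*)>0$, so we are in the peaked case with this $E$. The metrics agree, so $\mathcal H$ is a scalar oscillator tensored with the identity on $E$. Its lowest eigenspace consists of a Gaussian times the vectors of $E$, and has dimension $K-2$. The noisy version of Theorem 4.5 gives the concentration. It also shows that the total mass in block $\ell$ tends to $(\Pi_E)_{\ell\ell}$, which is the stated value. ∎
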